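\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}

\title{The optimal trade-off between tests and stages\\ in group testing with loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the group testing model of Joly and Mallein, each defective item carries a random load, and a test returns the largest load of its pool. We determine the optimal number of tests in this model as a function of the number of stages. Suppose that the loads are continuous and that $k=N^\theta$ items out of $N$ are defective on average. We prove that identifying all of them in $s\ge2$ stages takes $(1+o(1))\,k\log^{(s)}(k)/(\log 2)^2$ tests, where $\log^{(s)}$ is the $s$-fold iterated logarithm. To use $O(k)$ tests, $\log^*k-O(1)$ stages are necessary and sufficient. With slightly more stages one reaches the fully adaptive optimum, which is $(1+o(1))\lceil 1/\theta\rceil k$ when $1/\theta$ is not an integer. At small constant prevalence it is asymptotically two tests per defective item. Binary tests, in contrast, require order $k\log(N/k)$ tests for any number of stages. More generally, we find the order of the optimal number of tests for every vanishing prevalence, vanishing error rate and diverging precision of the measurement.
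\end{abstract}

\section{Introduction}

In group testing, a few defective items have to be located in a large population by testing pools of items. The subject goes back to Dorfman \cite{Dor43}, and is surveyed in \cite{AJS19}. An algorithm spends two resources: tests, and \emph{stages}, a stage being a batch of tests run in parallel. With binary tests, stages beyond the second matter little. If a small proportion $p$ of the items is defective, about $p\log_2(1/p)$ tests per item are needed for any number of stages, and two stages already reach this order \cite{MT11,CGHL21}.

Motivated by quantitative PCR, Joly and Mallein \cite{JM20} considered tests that return the largest \emph{load} of the pool. They observed that two pools with the same result are likely to share a defective item. For continuous loads, this gives a one-stage algorithm that misses a proportion $\epsilon$ of the defective items and uses about $p\log(1/\epsilon)/(\log2)^2$ tests per item. If no error is tolerated, their two-stage variant uses $p\log(1/p)/(\log2)^2$ tests per item, which is what two stages of binary tests achieve \cite{MT11}. This leaves open how much the loads are worth when all defective items must be found. We show that they remove the logarithmic factor entirely, but only at the rate of one iterated logarithm per stage.

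\paragraph{Defective items with load.}
The items are the elements of $[N]=\{1,\dots,N\}$, and their loads $X=(X_1,\dots,X_N)$ are i.i.d. With probability $1-p$ an item is non-defective and has load $0$. Otherwise it is defective, and its load is uniform on $\{1/K,2/K,\dots,1\}$, or on $(0,1]$ if $K=\infty$. The parameter $K$ is the precision of the measurement. Up to an increasing change of variable, $K=\infty$ covers every atomless law. A test on $A\subset[N]$ returns $\max_{i\in A}X_i$, with $\max\emptyset=0$. We write $k=Np$.

\paragraph{Stages and efficiency.}
An $s$-stage algorithm runs at most $s$ batches of tests, each chosen from the results of the previous ones, possibly at random. It then declares each item defective or not. Given $\epsilon\in[1/k,1)$, it \emph{succeeds} if fewer than $\epsilon k$ items are misclassified. The choice $\epsilon=1/k$ is \emph{exact recovery}.

Fix a confidence level $\alpha\in(0,1)$. Let $T_s$ be the smallest $T$ such that some $s$-stage algorithm never uses more than $T$ tests and succeeds with probability at least $\alpha$. The optimal efficiency is $E_s=T_s/N$. We write $T_\infty$ and $E_\infty$ when the number of stages is unrestricted.

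All parameters, including $s$, may vary along a sequence of instances. We assume throughout that
\begin{equation}\label{eq:regime}
 p\to0,\qquad \epsilon\to0,\qquad \kappa:=\min(K,k)\to\infty .
\end{equation}
The number of distinct loads in the population is of order $\kappa$. The results depend on the two quantities
\[
 \rho=\frac{\log(1/p)}{\log\kappa}\qquad\text{and}\qquad M=\min\Big(\log\frac1\epsilon,\ \frac1p\Big).
\]
Logarithms are natural. We set $\log^{(0)}x=x$, $\log^{(j+1)}x=\log\max(1,\log^{(j)}x)$ and $\log^*x=\min\{j:\log^{(j)}x\le1\}$.

\paragraph{Main results.}
The first theorem gives the price of a limited number of stages.

\begin{theorem}\label{thm:stages}
Let $s\ge2$ and $\ell=\log^{(s-1)}M$. Then
\[
 E_s\asymp p\,(1+\rho+\ell),
\]
with constants depending only on $\alpha$. If moreover $\ell/(1+\rho)\to\infty$, then
\[
 E_s\sim\frac{p\,\log^{(s-1)}M}{(\log2)^2}.
\]
\end{theorem}

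When $\rho$ is bounded, this gives an equivalent of $E_s$ whenever $\log^*M-s\to\infty$, and shows that $E_s=O(p)$ if and only if $s\ge\log^*M-O(1)$. The second theorem gives the equivalent on the other side of this critical number of stages. The optimal number of tests per defective item is then an integer.

\begin{theorem}\label{thm:adaptive}
Let $r=1+\ceil{\rho}$. Assume that either
\begin{enumerate}
\item[(a)] $r$ is constant, $p\kappa^{r-2}\to0$ and $p\kappa^{r-1}\to\infty$; or
\item[(b)] $r\to\infty$.
\end{enumerate}
Then $E_\infty\sim rp$. Moreover, $E_s\sim rp$ as soon as $s-\log^*M\to\infty$.
\end{theorem}

Since $p\kappa^j=\kappa^{j-\rho}$, condition (a) holds whenever $\rho$ has a finite limit that is not a positive integer. The two classical regimes are the following special cases.

\begin{corollary}\label{cor:main}
Consider exact recovery with $K=\infty$, and fix $s\ge2$.
\begin{enumerate}
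\item If $k=N^\theta$ with $\theta\in(0,1)$ fixed, then $T_s\sim k\log^{(s)}(k)/(\log2)^2$. If $1/\theta$ is not an integer, then $T_\infty\sim\ceil{1/\theta}k$.
\item If $N\to\infty$ and then $p\to0$, then $E_s\sim p\log^{(s-1)}(1/p)/(\log2)^2$ and $E_\infty\sim2p$.
\end{enumerate}
\end{corollary}

Indeed, in the first case $M=\log k$ and $\rho=1/\theta-1$. The second statement concerns both the lower and the upper limit in $N$. It follows by a diagonal extraction along which $M=1/p$ and $\rho\to0$.

\paragraph{Earlier work.}
Tests returning a maximum are also studied under the name of tropical group testing. Wang, Gabrys and Vardy \cite{WGV22} find $k$ defective items with $3k+1$ adaptive tests. Their tester may, however, shift each load by an arbitrarily large delay, which encodes the identity of the item. No such operation is available here. Without delays, Paligadu, Johnson and Aldridge \cite{PJA23} analyse one-stage algorithms with order $k\log N$ tests for a fixed number of levels. They also prove a counting bound for the recovery of all loads, which amounts to about $(1+\rho)k$ tests when $K\le k$. Theorem~\ref{thm:adaptive} shows that $\rho$ must be rounded up, and that the rounded bound is attained. We know of no earlier bound in this model that separates $s$ stages from $s+1$ for $s\ge 2$, and of no earlier exact recovery with $O(k)$ tests without delays.

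Several ingredients of the proofs come from earlier work. Our algorithms use the decision rule of \cite{JM20}, with a threshold that may exceed two. Removing the defective items already found, so as to uncover the others, is also the principle of adaptive cascaded group testing, in which a test returns the identity of a defective item \cite{MKB24}. Algorithms with few stages for that model are given in \cite{MKJ26}. Shrinking an instance at the speed of a tower of exponentials is a device from adaptive sparse recovery \cite{IPW11} and from communication complexity. There, Sa\u{g}lam and Tardos \cite{ST13} proved by round elimination that sparse set disjointness costs $\Theta(k\log^{(s)}k)$ bits in $s$ rounds. Finally, the first moment estimate in Lemma~\ref{lem:mask} is the argument of M\'ezard and Toninelli \cite{MT11}. Masked items, also called disguised items, underlie the one-stage binary lower bounds of \cite{Ald19,CGHL21,BSP22}. We add a variance bound valid for arbitrary pools, and the observation that masked items form a new instance of the problem with loads, so that the argument can be iterated.

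\paragraph{Organization of the paper.}
Section~\ref{sec:sieve} describes the basic stage of our algorithms and bounds its error rates. In Section~\ref{sec:upper} we tune it for a given number of stages, and Section~\ref{sec:lower} contains the matching lower bound. Section~\ref{sec:counting} gives a lower bound valid for any number of stages and completes the proof of Theorem~\ref{thm:stages}. Theorem~\ref{thm:adaptive} is proved in Section~\ref{sec:adaptive}. We end with a comparison with binary testing and some open questions.

\section{The sieve algorithm}\label{sec:sieve}

Our algorithms maintain a set of \emph{active} items, which shrinks from one stage to the next. A \emph{sieve} with integer parameters $(B,L,R)$ is the following stage.

\paragraph{Defining the pools.}
Draw $L$ maps $h_1,\dots,h_L$ from the active set to $[B]$, all values being independent and uniform. Test the $LB$ pools $h_\nu^{-1}(a)$, for $\nu\in[L]$ and $a\in[B]$.

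\paragraph{Removing items.}
Each active item $i$ receives $L$ results, all at least $X_i$. Let $V_i$ be the smallest one.
\begin{enumerate}
\item If $V_i=0$, the item is \emph{cleared}: it is declared non-defective and leaves the active set.
\item If $V_i>0$ and at least $R$ of its results equal $V_i$, the item is \emph{flagged} and leaves the active set.
\item Otherwise it remains active.
\end{enumerate}
For $R=2$, the flagged items are those that the rule of \cite{JM20} declares positive.

\paragraph{Computation of the error rates.}
In the next lemma the loads are fixed and only the pools are random.

\begin{lemma}\label{lem:sieve}
Suppose that $m\le B$ defective items are active, $m_x$ of them with load $x>0$. Set $z=(1-1/B)^m$ and $\sigma=\max_xm_x/B$. Then each active item remains active with probability at most $\P(\Bin(L,z)<R)$, and each non-defective item is flagged with probability at most $2^L\sigma^{R-1}$.
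\end{lemma}

\begin{proof}
Independently for each $\nu$, the pool of $i$ under $h_\nu$ contains no defective item other than possibly $i$ with probability at least $z$. Such a pool returns $X_i$. An item with $R$ such pools is therefore cleared or flagged.

If a non-defective item is flagged, then for some $x>0$, at least $R$ of its pools contain an item of load $x$. This has probability at most $\binom LR\sum_x(m_x/B)^R\le2^L\sigma^{R-1}m/B$.
\end{proof}

\paragraph{Multiplicities of the loads.}
Let $D$ be the number of defective items, and $D_x$ the number of items of load $x>0$. We call $X$ \emph{regular} if
\[
 |D-k|\le k^{2/3}\qquad\text{and}\qquad\max_xD_x\le\frac k\kappa\log\kappa .
\]

\begin{lemma}\label{lem:regular}
The vector $X$ is regular with probability tending to $1$. For each fixed integer $j\ge1$,
\begin{equation}\label{eq:moments}
 \E\sum_xD_x^j=O\big(k\,(k/\kappa)^{j-1}\big).
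\end{equation}
\end{lemma}

\begin{proof}
The condition on $D$ follows from Chebyshev's inequality. If $K=\infty$, then $\max_xD_x\le1$ almost surely and the rest is immediate. Otherwise let $t=\ceil{(k/\kappa)\log\kappa}\ge\log\kappa$. Since $K^{1-t}\le\kappa^{1-t}$,
\[
 \P\big(\max_xD_x\ge t\big)\le K\Big(\frac{ek}{Kt}\Big)^t\le\kappa\Big(\frac{ek}{\kappa t}\Big)^t\le\kappa\Big(\frac e{\log\kappa}\Big)^{\log\kappa}\to0 .
\]
Finally $\E\sum_xD_x^j=k\,\E(1+Y)^{j-1}$ with $Y\sim\Bin(N-1,p/K)$. As $\E Y\le k/\kappa$ and $k/\kappa\ge1$, this gives \eqref{eq:moments}.
\end{proof}

\section{Optimizing testing with $s$ stages}\label{sec:upper}

In this section $X$ is a fixed regular vector and $\eta\in(0,1]$ is a constant. The thresholds implied by ``$N$ large'' do not depend on $X$, on $s$, or on the parameter $b$ below. We call the active set \emph{$b$-reduced} if it contains at most $kb^{-1-2\eta}$ defective items and at most $Nb^{-1-2\eta}$ items. One inexpensive stage turns $b$ into $e^b$.

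\begin{lemma}\label{lem:step}
There is $C_1=C_1(\eta)$ such that the following holds for $N$ large and all $b\ge C_1(1+\rho)$. If the active set is $b$-reduced, there is a stage with at most $20kb^{-\eta}$ tests after which, with probability at least $1-3e^{-b}$,
\begin{itemize}
\item at most $ke^{-3b}$ defective items and at most $Ne^{-3b}$ items remain active;
\item at most $ke^{-3b}$ non-defective items have been flagged.
\end{itemize}
In particular, the new active set is then $e^b$-reduced.
\end{lemma}

\begin{proof}
If $k<b^{1+2\eta}$, no defective item is active and we clear all items without testing. Otherwise we run the sieve with
\[
 B=\ceil{kb^{-1-\eta}},\qquad R=\ceil{4b},\qquad L=2R,
\]
so that $LB\le20kb^{-\eta}$. In the notation of Lemma~\ref{lem:sieve} we have $1-z\le m/B\le b^{-\eta}$. Hence an item remains active with probability at most $(4b^{-\eta})^R\le e^{-R}$, if $C_1$ is large enough.

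Bounding a minimum by a weighted geometric mean, we get for $N$ large
\[
 \sigma\le\min\Big(b^{-\eta},\ b^{1+\eta}\frac{\log\kappa}\kappa\Big)\le\Big(\frac{\log\kappa}\kappa\Big)^{\eta/(1+2\eta)}\le\kappa^{-\eta/4}.
\]
For $C_1$ large we have $R\ge2+8\rho/\eta$, that is, $\eta(R-1)/4\ge\rho+\eta R/8$. As $\kappa^{-\rho}=p$, a non-defective item is flagged with probability at most $p(4\kappa^{-\eta/8})^R\le pe^{-R}$. Since $R\ge4b$, three applications of Markov's inequality complete the proof.
\end{proof}

The leading term in the number of tests comes from the first stage, which has to produce a $b$-reduced set. We allow a smaller initial number of defective items, for later use.

\begin{proposition}\label{prop:upper}
There is $C=C(\eta)$ such that the following holds for each fixed $\delta\in(0,2]$ and $N$ large. Let $s\ge2$ and $b\ge\max\big(C(1+\rho),\log^{(s-2)}M\big)$. There is an $s$-stage algorithm using at most
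\begin{equation}\label{eq:budget}
 k\Big(\delta(1+8\eta)\frac{\log b}{(\log2)^2}+C\delta(1+\rho)+Cb^{-\eta}\Big)
\end{equation}
tests which, when run on any set containing at most $\delta k$ defective items, misclassifies at most $\epsilon^2k$ items with probability at least $1-Cb^{-\eta}$.
\end{proposition}

\begin{proof}
\emph{First stage.} By the Chernoff bound, there is $\tau=\tau(\eta)\in(0,1/2)$ such that $\P(\Bin(L,1/2)<\tau L)\le2^{-L/(1+\eta)}$ for all $L$. Run the sieve with
\[
 B=\ceil{\frac{\delta k}{\log2}}+1,\qquad L=\ceil{(1+\eta)(1+3\eta)\log_2b+\frac{4\rho+2}\tau},\qquad R=\ceil{\tau L}.
\]
As $(1+\eta)(1+3\eta)\le1+7\eta$, the number $LB$ of tests is covered by the first two terms of \eqref{eq:budget}.

We have $z\ge e^{-\delta k/(B-1)}\ge1/2$, so an item remains active with probability at most $2^{-L/(1+\eta)}\le b^{-1-3\eta}$. Moreover $\sigma\le(\log\kappa)/(\delta\kappa)\le\kappa^{-1/2}$ and $(R-1)/2\ge\rho+\tau L/4$. A non-defective item is thus flagged with probability at most
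\[
 p\,(2\kappa^{-\tau/4})^L\le p\,2^{-L}\le p\,b^{-1-3\eta}.
\]
By Markov's inequality, with probability at least $1-4b^{-\eta}$ the active set is now $b$-reduced and at most $\delta k+kb^{-\eta}$ items are flagged.

\emph{Intermediate stages.} From now on, each stage includes an individual test of every item flagged at the previous stage, which settles its status. Set $b_1=b$ and $b_{j+1}=e^{b_j}$. For $1\le j\le s-2$, stage $j+1$ applies Lemma~\ref{lem:step} with parameter $b_j$. Unless one of these applications fails, the active set after stage $s-1$ is $b_{s-1}$-reduced. The assumption on $b$ gives $b_{s-1}\ge M$.

\emph{Last stage.} If $M=1/p$, test all active items individually. There are at most $Nb_{s-1}^{-1-2\eta}\le kb_{s-1}^{-2\eta}$ of them, and no error is made. Otherwise $M=\log(1/\epsilon)$, and we apply Lemma~\ref{lem:step} with parameter $b_{s-1}$. The items it flags are declared defective, and those still active are declared non-defective. This makes at most $2ke^{-3M}=2\epsilon^3k\le\epsilon^2k$ errors.

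\emph{Total cost.} In the absence of failure, the application of Lemma~\ref{lem:step} with parameter $b_j$ uses at most $20kb_j^{-\eta}$ tests and flags at most $2kb_j^{-\eta}$ items. For $C$ large we have $\sum_je^{-b_j}\le\sum_jb_j^{-\eta}\le2b^{-\eta}$. This bounds both the total number of tests and the total probability of failure as claimed. We stop the algorithm if it is about to exceed \eqref{eq:budget}, which can only happen after a failure.
\end{proof}

Now let $\ell=\log^{(s-1)}M$, so that $e^\ell\ge\log^{(s-2)}M$. Apply the proposition to $[N]$ with $\delta=1+\eta$ and $b=\max(e^\ell,C'(1+\rho))$, where $C'$ is large in terms of $\eta$ and $\alpha$. Together with Lemma~\ref{lem:regular}, it gives for $N$ large
\begin{equation}\label{eq:upper}
 \frac{T_s}k\le(1+\eta)(1+8\eta)\frac{\ell}{(\log2)^2}+C''(\eta,\alpha)\,(1+\rho).
\end{equation}

\section{Masked items and the lower bound for $s$ stages}\label{sec:lower}

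A stage reveals nothing about a small load if every pool containing it also contains a large one. We first show that this happens to many items, whatever the pools.

We use two standard inequalities for a random set $J$ containing each element of a finite set independently with probability $q$ (see \cite{BLM13}). By Harris' inequality, the probability of an intersection of increasing events is at least the product of their probabilities. By the Efron--Stein inequality, any function $Z$ of $J$ satisfies
\begin{equation}\label{eq:ES}
 \Var Z\le q\sum_j\E\,\nabla_j^2,\qquad\text{where }\nabla_j=Z(J\cup\{j\})-Z(J\setminus\{j\}).
\end{equation}

\begin{lemma}\label{lem:mask}
For every $\beta'>(\log2)^2$ there are $\delta_0>0$ and $C$ with the following property. Consider $T\ge3$ pools in a set $H$ of $n$ items, with $T\le\delta_0n$. Let $J$ contain each item of $H$ independently with probability $q\le\delta_0$, and let $c\ge\max(1,T/(nq))$. Call $i\in H\setminus J$ \emph{masked} if every pool containing $i$ meets $J$. Then
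\[
 \P\Big(\text{fewer than }\tfrac n4e^{-\beta'c}\text{ items are masked}\Big)\le C\,\frac{c^3e^{\beta'c}(\log T)^3}T .
\]
\end{lemma}

\begin{proof}
Set $\Lambda=2\log T$ and $\Delta=c\Lambda/\delta_0$. Call a pool small if it has at most $\Lambda/q$ items, and large otherwise. With probability at least $1-Te^{-\Lambda}=1-1/T$, all large pools meet $J$.

Let $H'$ be the set of items lying in at most $\Delta$ small pools. Counting incidences gives $|H\setminus H'|\le T\Lambda/(q\Delta)\le\delta_0n$. Let $\mathcal A$ be the family of intersections of the small pools with $H'$, and let $H''=\{i\in H':\{i\}\notin\mathcal A\}$. Then $n'':=|H''|\ge(1-2\delta_0)n$. For $i\in H''$, let $\mathcal M_i$ be the event that every $A\in\mathcal A$ containing $i$ meets $J\setminus\{i\}$, and set
\[
 Z=\#\{i\in H''\setminus J:\ \mathcal M_i\text{ holds}\}.
\]
If all large pools meet $J$, at least $Z$ items are masked.

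\emph{Expectation.} For $a\ge2$ put $y=(1-q)^{a-1}$ and $w(a)=-\log(1-y)$. We have $(a-1)q\le-\log y$ and $w(a)\le\log(1/q)$. The elementary inequality $\log y\,\log(1-y)\le(\log2)^2$ thus gives
\[
 a\,w(a)\le\frac{(\log2)^2}q+\log\frac1q .
\]
The event $\mathcal M_i$ is independent of $\{i\in J\}$. By Harris' and Jensen's inequalities,
\[
 \E Z\ge(1-q)\sum_{i\in H''}\exp\Big(-\sum_{A\in\mathcal A:\,i\in A}w(|A|)\Big)\ge(1-q)\,n''\exp\Big(-\frac T{n''q}\Big((\log2)^2+q\log\frac1q\Big)\Big).
\]
For $\delta_0$ small enough in terms of $\beta'$, this yields $\E Z\ge\frac n2e^{-\beta'c}$.

\emph{Variance.} The variable $Z$ depends only on $J\cap H'$. Switching $j\in H'$ affects only $j$ and the items sharing a set of $\mathcal A$ with it, so $|\nabla_j|\le1+\Delta\Lambda/q$. Let $Y_j$ be the number of $i\in H''\setminus(J\cup\{j\})$ such that $\mathcal M_i$ holds for $J\cup\{j\}$ but not for $J\setminus\{j\}$. Then $|\nabla_j|\le Y_j+\mathbf 1_{\mathcal M_j}$, the last term being absent if $j\notin H''$.

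Since $Y_j$ is independent of $\{j\in J\}$,
\[
 q\sum_{j\in H'}\E Y_j=\E\sum_{j\in J\cap H'}Y_j\le\Delta\,\E Z .
\]
Indeed, if $j\in J$ and $i$ is counted by $Y_j$, then $i$ is counted by $Z$, and $j$ is the only element of $J$ in one of the at most $\Delta$ sets of $\mathcal A$ containing $i$. We also have $q\sum_{j\in H''}\P(\mathcal M_j)=\frac q{1-q}\E Z\le\E Z$. Hence \eqref{eq:ES} gives
\[
 \Var Z\le(1+\Delta\Lambda/q)(1+\Delta)\,\E Z\le\frac{4\Delta^2\Lambda}q\,\E Z .
\]
By Chebyshev's inequality, $\P(Z<\E Z/2)\le32\Delta^2\Lambda e^{\beta'c}/(nq)$. We conclude using $1/(nq)\le c/T$.
\end{proof}

We now apply this lemma once per stage, on lower and lower ranges of loads.

\begin{proposition}\label{prop:lower}
For every $\beta\in((\log2)^2,1/2)$ there is $\ell_0$ such that the following holds. If $s\ge2$ and $\ell=\log^{(s-1)}M\ge\ell_0$, then an $s$-stage algorithm using at most $k\ell/\beta$ tests succeeds with probability tending to $0$.
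\end{proposition}

\begin{proof}
We may assume that the algorithm is deterministic. We may also assume that $K=\infty$, since rounding up all results to multiples of $1/K$ simulates the model of precision $K$. Let $T=\floor{k\ell/\beta}$. Adding empty pools, we let every stage consist of exactly $T$ tests.

Choose $\beta'\in((\log2)^2,\beta)$, let $\delta_0$ be given by Lemma~\ref{lem:mask}, and fix $\delta\in(0,\delta_0/2]$ with $\beta'/(1-\delta)<\beta$. Let $\mu_j$ be the law of $X_1$ conditioned on $X_1\le\delta^j$. Under $\mu_j$, an item is defective with probability
\[
 p_j=\frac{p\delta^j}{1-p+p\delta^j},
\]
and its load is then uniform on $(0,\delta^j]$. We have $p_{j+1}\ge\delta p_j$ for $j\ge0$, and $p_j\le2\delta p$ for $j\ge1$.

\emph{The hidden instances.} We construct sets $[N]=H_0\supset H_1\supset\dots\supset H_s$ and a filtration $(\mathcal F_j)$, with $\mathcal F_0$ trivial, such that:
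\begin{enumerate}
\item[(i)] the set $H_j$, the loads outside $H_j$ and the results of the first $j$ stages are $\mathcal F_j$-measurable;
\item[(ii)] given $\mathcal F_j$, the loads in $H_j$ are i.i.d.\ with law $\mu_j$.
\end{enumerate}
Suppose this holds for some $j<s$. The pools of stage $j+1$ are then $\mathcal F_j$-measurable. Let $J=\{i\in H_j:X_i>\delta^{j+1}\}$, and let $H_{j+1}$ be the set of $i\in H_j\setminus J$ all of whose pools at stage $j+1$ meet $J$. Let $\mathcal F_{j+1}$ be generated by $\mathcal F_j$, the set $J$ and the loads outside $H_{j+1}$.

A pool of stage $j+1$ either avoids $H_{j+1}$, or contains an item of $J$, whose load exceeds all loads in $H_{j+1}$. This proves (i). Given $\mathcal F_j$ and $J$, the set $H_{j+1}$ is determined, the loads in $H_j$ are independent, and those in $H_j\setminus J$ have law $\mu_{j+1}$. This proves (ii).

\emph{Their sizes.} Set $c_0=\ell/\beta$ and $c_{j+1}=e^{\beta c_j}$. For $\ell_0$ large we have $c_{j+1}\ge c_j+1$. Moreover $c_1=\log^{(s-2)}M$, and by induction $c_j\le\log^{(s-1-j)}M$ for $1\le j\le s-1$. Therefore
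\begin{equation}\label{eq:cj}
 c_0\le\dots\le c_{s-1}\le M\le\log k,\qquad s\le\log k,\qquad c_s\le e^{M/2}\le\epsilon^{-1/2}.
\end{equation}
In particular $k\le T\le k\log k$. Let $\mathcal G_j$ be the event $\{|H_j|\,p_j\ge T/c_j\}$. The event $\mathcal G_0$ always holds.

Let $j<s$, and work conditionally on $\mathcal F_j$, on the event $\mathcal G_j$. We apply Lemma~\ref{lem:mask} to the intersections with $H_j$ of the pools of stage $j+1$, with $q=(1-\delta)p_j$ and $c=c_j/(1-\delta)$. To check that $T\le\delta_0|H_j|$, note that $T/|H_j|\le c_jp_j$. For $j\ge1$ this is at most $2\delta Mp\le\delta_0$. For $j=0$ it is at most $p\log(1/p)/\beta$, which tends to $0$.

Outside an event of conditional probability $O(M^3e^{\beta M}(\log T)^3/T)=O(k^{-1/2})$, the lemma gives
\[
 |H_{j+1}|\,p_{j+1}\ge\frac\delta4\,e^{-\beta'c_j/(1-\delta)}\,\frac T{c_j}\ge Te^{-\beta c_j}=\frac T{c_{j+1}},
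\]
where the second inequality holds if $\ell_0$ is large enough. As $s\le\log k$, we get $\P(\mathcal G_s)\to1$.

\emph{Conclusion.} The output of the algorithm is $\mathcal F_s$-measurable. By (ii), given $\mathcal F_s$, the items of $H_s$ are misclassified independently, each with probability at least $\min(p_s,1-p_s)=p_s$. On $\mathcal G_s$, \eqref{eq:cj} gives $|H_s|p_s\ge k\sqrt\epsilon\ge\sqrt k$. By Chebyshev's inequality, with probability tending to $1$ there are at least $k\sqrt\epsilon/2\ge\epsilon k$ errors.
\end{proof}

\section{A lower bound for any number of stages}\label{sec:counting}

We \emph{attribute} each test with a positive result to the first item of its pool whose load equals the result. The next proposition rests on the fact that almost every defective item needs more than $d$ tests of its own. A surplus of information on some items cannot make up for a deficit on others, and this is why $\rho$ is rounded up in Theorem~\ref{thm:adaptive}.

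\begin{proposition}\label{prop:counting}
Let $d\ge1$ be an integer, possibly depending on $N$, such that $\gamma:=(p\kappa^{d-1})^{1/d}\to0$. For each fixed $\eta\in(0,1)$, an algorithm using at most $T=(1-\eta)(d+1)k$ tests, in any number of stages, succeeds with probability tending to $0$.
\end{proposition}

\begin{proof}
We may assume that the algorithm is deterministic and performs its tests one at a time. Let $\Gamma=\gamma^{-1/2}$, and call a defective item of load $x$ \emph{rare} if $D_x\le\Gamma k/\kappa$. The number of other defective items is at most $\frac\kappa{\Gamma k}\sum_xD_x^2$, whose mean is $o(k)$ by \eqref{eq:moments}. Thus, with probability tending to $1$, we have $|D-k|\le k^{2/3}$ and all but $\eta k/8$ defective items are rare. We condition on a multiset of loads with these two properties. Then $X$ is uniform on a set $\Omega$ of cardinality $N!/\big((N-D)!\prod_xD_x!\big)$.

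Let $X\in\Omega$ be a vector on which the algorithm succeeds. At most $(1-\eta)k$ items have more than $d$ tests attributed to them. For $N$ large, there are therefore at least $u=\ceil{\eta k/2}$ rare defective items that are declared defective and have at most $d$ attributed tests. Let $S$ consist of the first $u$ of them. We encode $X$ by the following data.
\begin{enumerate}
\item The vector $X'$ obtained from $X$ by setting the loads in $S$ to $0$.
\item The positions, in the sequence of tests, of the tests attributed to $S$.
\item The list of the results of these tests, followed by the loads of the items of $S$ with no attributed test. It has at most $du$ entries, and we pad it to this length with an arbitrary positive load.
\item A word in three letters, padded to length $\floor{2k}$. For each item declared defective, in increasing order, it tells whether this item is outside $S$, in $S$ with an attributed test, or in $S$ with none. There are at most $D+\epsilon k\le2k$ such items.
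\end{enumerate}

These data determine $X$. A test not attributed to $S$ has the same result for $X'$ as for $X$. The first three data thus allow us to replay the algorithm and to find its output. The fourth then identifies $S$. An item of $S$ with an attributed test has for load the smallest result among its pools, and the remaining loads are listed.

We now count the codes. Let $u_x$ be the number of items of $S$ with load $x$. There are at most $\prod_x(D_x+1)\le2^D$ choices for $(u_x)$. As the items of $S$ are rare, the number of vectors $X'$ for a given choice is at most
\[
 \frac{N!}{(N-D+u)!\prod_x(D_x-u_x)!}\le|\Omega|\Big(\frac{\Gamma k/\kappa}{N-D}\Big)^u\le|\Omega|\Big(\frac{2\Gamma p}\kappa\Big)^u .
\]
There are at most $\min(K,D)\le2\kappa$ distinct positive loads, so the other data take at most $2^T(2\kappa)^{du}3^{2k}$ values. The conditional probability of success is therefore at most
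\[
 2^{D+T+(d+1)u}\,3^{2k}\,(\Gamma p\kappa^{d-1})^u\le C^{dk}\gamma^{du/2}\le\big(C\gamma^{\eta/4}\big)^{dk},
\]
with $C$ an absolute constant. This tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stages}]
Both upper bounds follow from \eqref{eq:upper}. For the lower bounds, take $d=\max(1,\floor{\rho/2})$ in Proposition~\ref{prop:counting}. Then $\gamma\le\max(p,1/\kappa)\to0$ and $d+1\ge(1+\rho)/3$, so $T_s\ge T_\infty\ge(1+\rho)k/4$ for $N$ large. By Proposition~\ref{prop:lower}, we also have $T_s\ge k\ell/\beta$ for all large $N$ with $\ell\ge\ell_0(\beta)$. Fixing $\beta$ gives the order of magnitude. When $\ell\to\infty$, letting $\beta$ decrease to $(\log2)^2$ gives the constant.
\end{proof}

\section{Optimal efficiency of adaptive testing}\label{sec:adaptive}

We now prove Theorem~\ref{thm:adaptive}. The bound $T_\infty\ge(1-o(1))rk$ follows from Proposition~\ref{prop:counting}. In case (a), take $d=r-1$. In case (b), take $d=\floor{(1-\eta)\rho}$, for which $\gamma\le\kappa^{-\eta}$, and let $\eta\to0$.

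To match this bound, almost every test must be positive, and almost no item may receive many more than $r$ attributed tests. We achieve the first goal with large pools, and the second by removing each item as soon as it is flagged. Fix a small $\delta\in(0,1/4)$. Let $R=r$ in case (a), and $R=1+\ceil{(1+\delta)\rho}$ in case (b). Set
\[
 B=\floor{\delta^2k},\qquad L_0=\ceil{\delta R},\qquad t=\ceil{\frac{(1+3\delta)R}{\delta^2L_0}}\le2\delta^{-3},\qquad L=tL_0 .
\]
Then
\begin{equation}\label{eq:L}
 (1+3\delta)R\le\delta^2L\le(1+4\delta)R .
\end{equation}
The algorithm has three phases.

\paragraph{Finding most defective items.}
Draw independent uniform maps $h_1,\dots,h_L:[N]\to[B]$, and let all items be active. Each of the first $t$ stages uses the next $L_0$ maps, and tests the pools $\{i\text{ active}:h_\nu(i)=a\}$. At the end of a stage, an active item $i$ is flagged and removed if the smallest result it has received \emph{since the beginning} is positive and has occurred at least $R$ times. This result is recorded as its estimated load $\widehat X_i$. No item is cleared in this phase. By \eqref{eq:L}, the phase uses $LB\le(1+4\delta)Rk$ tests. Let $F$ be the set of flagged items, and let $W$ be the number of $i\in F$ with $\widehat X_i\ne X_i$.

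\begin{lemma}\label{lem:phase1}
If $X$ is regular and $N$ is large, then with conditional probability at least $1-2\delta$, at most $\delta k$ defective items are active after this phase. Moreover $W/k\to0$ in probability.
\end{lemma}

\begin{proof}
A defective item with $R$ attributed tests is flagged at the end of the current stage. Each one thus receives at most $R-1+L_0\le(1+\delta)R$ tests, and at most $(1+\delta)RD$ tests are positive. By \eqref{eq:L}, at least $\delta Rk$ tests return $0$.

Let $Y$ be the number of tests returning $0$ in the stages that start with more than $\delta k$ active defective items. Given the past, each test of such a stage returns $0$ with probability at most $e^{-\delta k/B}\le e^{-1/\delta}\le\delta^2$. Hence $\E(Y\mid X)\le2\delta^2Rk$. If more than $\delta k$ defective items are active at the end, all stages contribute to $Y$, so $Y\ge\delta Rk$. Markov's inequality gives the first claim.

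Suppose that $i\in F$ and $\widehat X_i=x\ne X_i$. Then for $R$ indices $\nu$ there is an item $j\ne i$ with $X_j=x$ and $h_\nu(j)=h_\nu(i)$. This event does not refer to the active sets, so
\[
 \E(W\mid X)\le N\binom LR\sum_x(D_x/B)^R .
\]
In case (a), $L$ and $R$ are constant, and \eqref{eq:moments} gives $\E W=O(N\kappa^{1-r})=O\big(k/(p\kappa^{r-1})\big)=o(k)$. In case (b), we use $\binom LR\le(2e/\delta^2)^R$. For regular $X$ and $N$ large, this gives
\[
 \E(W\mid X)\le N\Big(\frac{C_\delta\log\kappa}\kappa\Big)^{R-1}\le N\kappa^{-(1+\delta/2)\rho}=kp^{\delta/2}=o(k).\qedhere
\]
\end{proof}

\paragraph{Finding the remaining ones.}
We run the algorithm of Proposition~\ref{prop:upper} on $[N]\setminus F$, with $\eta=1$, $b=C(1+\rho)/\delta$ and $\log^*M+2$ stages. Since $1+\rho\le r$, it uses $O(\delta\log(1/\delta))\,rk$ tests, with an absolute implied constant. If $X$ is regular and at most $\delta k$ defective items were left, it misclassifies at most $\epsilon^2k$ items with probability at least $1-\delta$. Let $G$ be the set of items that it declares defective.

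\paragraph{Checking the flagged items.}
In case (b), we test all items of $F$ individually. This takes at most $D+W$ tests, which is $o(rk)$ with probability tending to $1$, and adds no error.

In case (a) we cannot afford one more test per defective item. Call two distinct items $i,j$ \emph{neighbours} if $h_\nu(i)=h_\nu(j)$ for some $\nu\le L$. In one stage, we test every $j\in G$ individually and set $\widehat X_j=X_j$. This takes at most $(\delta+\epsilon^2)k$ tests. Call $i\in F$ \emph{doubtful} if it has a neighbour $j\in F\cup G$ with $\widehat X_j=\widehat X_i$. In a last stage, we test the doubtful items individually. The other items of $F$ are declared defective.

\begin{lemma}\label{lem:check}
In case (a), the number of doubtful items divided by $k$ tends to $0$ in probability. The number of misclassified items of $F$ is at most $L$ times the number of defective items outside $F\cup G$.
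\end{lemma}

\begin{proof}
Let $Q$ be the number of defective items having a neighbour with the same load. Then $\E Q\le k^2L/(KB)=o(k)$, and $Q=0$ almost surely if $K=\infty$. Consider a doubtful item $i$ counted neither by $W$ nor by $Q$. There are $\nu\le L$ and an item $j$ counted by $W$ such that $h_\nu(i)=h_\nu(j)$ and $X_i=\widehat X_j$. A pair $(j,\nu)$ corresponds to at most one such $i$, because two of them would be neighbours with the same load. There are thus at most $Q+(L+1)W$ doubtful items, and Lemma~\ref{lem:phase1} gives the first claim.

A misclassified item $i\in F$ is non-defective and not doubtful. It belonged to a tested pool with result $\widehat X_i$, defined by some map $h_\nu$. This pool contained an item $j$ with $X_j=\widehat X_i$. If $j\in F$, then $j$ received the result $X_j$ before being removed, so $\widehat X_j=X_j$. The same equality holds if $j\in G$. In both cases $i$ would be doubtful, so $j$ is a defective item outside $F\cup G$. Finally, a pair $(j,\nu)$ corresponds to at most one such $i$, because two of them would make each other doubtful.
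\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:adaptive}]
The three phases take at most $\log^*M+2\delta^{-3}+4$ stages. With probability at least $1-3\delta-o(1)$, they use at most $\big(1+O(\delta\log(1/\delta))\big)rk$ tests and make fewer than $\epsilon k$ errors. Indeed, there are at most $(L+1)\epsilon^2k$ errors in case (a), where $L$ is constant, and at most $\epsilon^2k$ in case (b). We stop the algorithm if it is about to exceed this number of tests. If $s-\log^*M\to\infty$, it is an $s$-stage algorithm for each fixed $\delta$ and $N$ large. Letting $\delta\to0$ gives $T_\infty\le T_s\le(1+o(1))rk$.
\end{proof}

\section{Comparison with binary testing and open questions}

The following table gives the optimal efficiency for exact recovery, to first order, as $N\to\infty$ and then $p\to0$. The first binary entry is the optimal expected efficiency of error-free algorithms \cite{MT11}, and the others are the entropy bound. The last column is Corollary~\ref{cor:main}.

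\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Stages & Binary tests & Continuous loads\\ \hline
$2$ & $p\log(1/p)/(\log2)^2$ & $p\log(1/p)/(\log2)^2$\\
$3$ & at least $p\log_2(1/p)$ & $p\log\log(1/p)/(\log2)^2$\\
$s$ & at least $p\log_2(1/p)$ & $p\log^{(s-1)}(1/p)/(\log2)^2$\\
unrestricted & at least $p\log_2(1/p)$ & $2p$
\end{tabular}
\end{center}

In this regime the two-stage efficiency obtained by Joly and Mallein is therefore optimal, and the advantage of loads for exact recovery appears with the third stage. These statements are asymptotic. Iterated logarithms grow so slowly that the $O(p)$ corrections will matter at any realistic prevalence.

\paragraph{Critical windows.}
Theorem~\ref{thm:stages} gives the order of $E_s$ throughout \eqref{eq:regime}, but some constants remain open. This is the case when $s=\log^*M+O(1)$, and when there are fewer stages and $\rho$ is at least of order $\log^{(s-1)}M$. We also do not know how $E_\infty/p$ passes from $j+2$ to $j+1$ as $p\kappa^j$ crosses the values of order one. This includes $k=N^\theta$ with $1/\theta$ an integer.

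\paragraph{Noise and dilution.}
We have modelled a limited precision by a finite number of levels, as in \cite{JM20}. With additive noise of size $1/K$, the sieve would have to compare results up to a tolerance. We expect the same asymptotics, but have not proved it. The algorithm of Section~\ref{sec:adaptive} also uses pools of size about $1/(\delta^2p)$, in which dilution could hide the smallest loads. It would be interesting to find the optimal adaptive efficiency when pools are limited to $\lambda/p$ items, for a fixed $\lambda$.

\end{document}
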